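\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\QED{\hfill\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Secure Groupcast with Combinatorial Keys: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure groupcast, one public broadcast must deliver a message to $N$ of $K$ receivers and hide it from each of the others. For combinatorial keys, i.e., one independent uniform key for every subset of receivers, Sun found the capacity when $N=1$, when $N=K-1$, when $(N,K)=(2,4)$, and when the key sizes are symmetric. He also found the minimum broadcast bandwidth at capacity in these settings, except for some instances with $N=K-1$ and $K\geq5$.

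We give a short, self-contained proof of all these results. One chain rule argument supplies every converse. One code covers $N=1$, $N=K-1$ and the symmetric setting. For $(N,K)=(2,4)$, the original analysis of twelve cases is replaced by a single rule: write the keys common to the two qualified receivers from the left end of the message, and their other keys from the right end. In all four settings, the proof gives the minimum bandwidth at every rate up to capacity, as the value of an explicit linear program.
\end{abstract}

\section{Introduction}
Shannon's one-time pad \cite{Shannon} spends one key symbol and one broadcast symbol on each message symbol, and neither cost can be lowered. Secure groupcast, introduced by Sun \cite{Sun}, asks for the corresponding costs when there are several qualified receivers and several eavesdroppers, all holding correlated keys. There are two quantities to determine.
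\begin{itemize}
\item The {\em capacity} $C$ is the largest secure message rate per key block.
\item The {\em minimum broadcast bandwidth} $\beta^*(R)$ is the least amount of transmission per key block that supports message rate $R$.
\end{itemize}

\subsection*{Combinatorial Key Setting}
Throughout this work, each subset of the receivers shares its own independent uniform key with the transmitter. The main result of \cite{Sun} is that, in four settings, $C$ equals the smallest amount of key that a qualified receiver has and an eavesdropper lacks. It comes with formulas for $\beta^*(C)$. The settings are unicast ($N=1$), multicast ($N=K-1$), two of four receivers, and symmetric key sizes \cite[Theorems 3--6]{Sun}.

Each setting has its own achievability proof in \cite{Sun}. The longest is for two of four receivers, where six component codes are combined according to a decision tree with twelve leaves. The multicast bandwidth for $K=4$ takes three further cases, and the symmetric setting is decomposed by key cardinality and reassembled with binomial identities.

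\subsection*{Main Results and Techniques}
We prove Theorems 3--6 of \cite{Sun} in full, using no result from that paper. The idea is to group the keys into {\em classes}, according to which qualified receivers know them.
\begin{itemize}
\item The chain rule assigns to each class the amount of it that a scheme uses. These amounts satisfy a covering linear program, which bounds rate and bandwidth together (Theorem \ref{thm:conv}).
\item If one eavesdropper is the most harmful for every class, then two layers of MDS coding achieve the value of this program (Theorem \ref{thm:dom}). The unicast, multicast and symmetric results are special cases (Corollary \ref{cor}). In particular, the program gives the multicast bandwidth for every $K$, which was left open in \cite[Remark 1]{Sun}.
\item For two of four receivers, the keys are laid along the message from its two ends and added to it. The rate bound says exactly that the two runs of key hidden from an eavesdropper leave no gap (Theorem \ref{thm:42}).
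\end{itemize}
We do not revisit the five-receiver example of \cite{Sun}, or its results on multiple messages and general key distributions. Earlier ideas on which we draw are credited in Section \ref{sec:prior}.

\bigskip
{\it Notation: We write $[a:b]=\{a,\ldots,b\}$ and $x^+=\max(x,0)$. Sets in subscripts are abbreviated, so $s_{12h}$ means $s_{\{1,2,h\}}$. Entropies and rates are in $p$-ary units. Multiplying by $\log_2p$ gives the values in bits used in \cite{Sun}.}

\section{Problem Statement}
Fix a prime power $p$ and integers $1\leq N<K$. The letter $q$ always denotes a qualified receiver, $q\in[1:N]$, and $e$ an eavesdropper, $e\in[N+1:K]$. Receiver $k$ holds $Z_k$, which consists of $L$ i.i.d.\ blocks of a key $z_k$. The transmitter knows all keys and a uniform message $W\in\mathbb{F}_p^{L_W}$ that is independent of them. It broadcasts $X\in\mathbb{F}_p^{L_X}$.

A pair $(R,\beta)$ is achievable if there is a sequence of schemes with $L\to\infty$, $L_W\geq RL$ and $L_X\leq\beta L$ such that
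\begin{align}
\text{[Correctness]}\quad & H(W|X,Z_q)=o(L)\quad\text{for all } q,\label{corr}\\
\text{[Security]}\quad & I(W;X,Z_e)=o(L)\quad\text{for all } e.\label{sec}
\end{align}
Then $C$ is the supremum of the achievable $R$, and $\beta^*(R)$ is the infimum of the $\beta$ for which $(R,\beta)$ is achievable. All schemes constructed below have zero error and zero leakage.

\subsection{Combinatorial Keys}
For each non-empty $\cU\subseteq[1:K]$, the key $s_\cU$ consists of $L_\cU$ uniform symbols of $\mathbb{F}_p$. All these symbols are independent, and $z_k=(s_\cU:k\in\cU)$. The setting is {\em symmetric} if $L_\cU=L^{[u]}$ depends only on $u=|\cU|$.

The letter $\cQ$ ranges over the non-empty subsets of $[1:N]$. Define the {\em class} $t_\cQ$, and the number of its symbols that are hidden from $e$, by
\begin{equation}
t_\cQ=\big(s_\cU:\ \cU\cap[1:N]=\cQ\big),\qquad
n_\cQ^e=H(t_\cQ|z_e)=\sum_{\cU:\ \cU\cap[1:N]=\cQ,\ e\notin\cU}L_\cU .
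\end{equation}
Distinct classes consist of distinct keys, so the classes are independent given $z_e$. Moreover $z_q=(t_\cQ:q\in\cQ)$, and hence $H(z_q|z_e)=\sum_{\cQ\ni q}n_\cQ^e$.

\section{Main Results}
\subsection{Converse on Rate and Broadcast Bandwidth}
For each eavesdropper $e$, consider the linear program
\begin{equation}\label{lp}
B_e(R)=\min\Big\{\sum_\cQ r_\cQ\ :\ 0\leq r_\cQ\leq n_\cQ^e\ \text{ for all }\cQ,\quad \sum_{\cQ\ni q}r_\cQ\geq R\ \text{ for all }q\Big\}.
\end{equation}
It is feasible exactly when $R\leq\min_qH(z_q|z_e)$.

\begin{theorem}\label{thm:conv}
{\normalfont[Converse]} For combinatorial keys, if $(R,\beta)$ is achievable, then for every $e$ the program (\ref{lp}) is feasible and $\beta\geq B_e(R)$. In particular, $C\leq\min_{q,e}H(z_q|z_e)$.
\end{theorem}
Section \ref{sec:conv} contains the proof. The variable $r_\cQ$ measures how much of class $\cQ$ the scheme uses. Each qualified receiver needs $R$ used symbols, and each used symbol costs one symbol of broadcast.

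\subsection{Secure Unicast, Secure Multicast and the Symmetric Setting}
Call an eavesdropper $e^*$ {\em dominant} if $n_\cQ^{e^*}\leq n_\cQ^e$ for all $\cQ$ and all $e$.

\begin{theorem}\label{thm:dom}
{\normalfont[Dominant Eavesdropper]} For combinatorial keys with a dominant eavesdropper $e^*$,
\begin{equation}
C=\min_{q,e}H(z_q|z_e),\qquad \beta^*(R)=B_{e^*}(R)\quad\text{for } 0\leq R\leq C.
\end{equation}
\end{theorem}
Section \ref{sec:dom} contains the proof. Evaluating the program, as we do in Section \ref{sec:cor}, recovers Theorems 3, 4 and 6 of \cite{Sun}.

\begin{corollary}\label{cor}
For combinatorial keys, Theorem \ref{thm:dom} applies in each of the following settings.
\begin{enumerate}
\item {\normalfont[Unicast]} If $N=1$, then $C=\beta^*(C)=\min_eH(z_1|z_e)$.
\item {\normalfont[Multicast]} If $N=K-1$, then $C=\min_qH(z_q|z_K)$ and $\beta^*(C)=B_K(C)$. When all $H(z_q|z_K)$ are equal, $\beta^*(C)=\sum_{\cU\subseteq[1:K-1]}L_\cU$. When $K=4$, with the receivers labeled so that $C=H(z_1|z_4)$ and $L_{12}\leq L_{13}$,
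\begin{equation}\label{eq:k4}
\beta^*(C)=L_{123}+2L_1+L_{12}+2L_{13}+(L_1+L_{12}-L_{23})^+ .
\end{equation}
\item {\normalfont[Symmetric]} In the symmetric setting, for any $N$ and $K$,
\begin{equation}\label{eq:sym}
C=\sum_{u=1}^K\binom{K-2}{u-1}L^{[u]},\qquad
\beta^*(C)=\sum_{u=1}^K\left(\binom{K-1}{u}-\binom{K-N-1}{u}\right)L^{[u]}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{example}
Take $N=4$, $K=5$ and $L_1=L_{23}=L_{24}=L_{34}=1$, with no other keys. Then $C=1$. At this rate, (\ref{lp}) requires $r_1=1$ and requires any two of $r_{23},r_{24},r_{34}$ to sum to at least $1$. Hence $\beta^*(C)=5/2$. The bandwidth bound of \cite[Theorem 2]{Sun} gives only $2$ here.
\end{example}

\subsection{Secure Groupcast to $N=2$ of $K=4$ Receivers}
This setting need not have a dominant eavesdropper, yet the converse is again tight. The following theorem contains Theorem 5 of \cite{Sun}.

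\begin{theorem}\label{thm:42}
{\normalfont[$N=2$, $K=4$]} For combinatorial keys with $N=2$ and $K=4$, we have $C=\min_{q,e}H(z_q|z_e)$ and, for $0\leq R\leq C$,
\begin{equation}\label{eq:42}
\beta^*(R)=\max_eB_e(R)=2R-\min\big(R,\ L_{12}+L_{123},\ L_{12}+L_{124}\big).
\end{equation}
In particular, $\beta^*(C)=2C-L_{12}-\min(L_{123},L_{124})$.
\end{theorem}
Section \ref{sec:42} contains the proof. The code is easiest to see in a table.

\begin{example}
Take the instance of \cite[Example 3]{Sun}, where
\[
(L_1,L_2,L_{13},L_{14},L_{23},L_{24},L_{123},L_{124})=(1,2,2,3,1,2,2,1)
\]
and $C=5$. Each dot below is a different symbol of the key named in its row.
\[
\begin{array}{cl|ccccc}
&&W_1&W_2&W_3&W_4&W_5\\ \hline
\text{common}&s_{123}&\bullet&\bullet&&&\\
&s_{124}&\bullet&&&&\\ \hline
&s_{1}&&&&&\bullet\\
\text{Receiver 1}&s_{13}&&&\bullet&\bullet&\\
&s_{14}&&\bullet&\bullet&\bullet&\\ \hline
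&s_{2}&&&&\bullet&\bullet\\
\text{Receiver 2}&s_{23}&&&\bullet&&\\
&s_{24}&&\bullet&\bullet&&
\end{array}
\]
For each qualified receiver and each column $j$, the transmitter sends $W_j$ plus all symbols of that column known to that receiver. The two sums agree in column $1$, so $9$ symbols are sent. Eavesdropper $3$ lacks $s_{124},s_{14},s_1$, which together span all five columns, and it lacks $s_{124},s_{24},s_2$, which do the same. The keys hidden from Eavesdropper $4$ have the same property.
\end{example}

\section{Related Work}\label{sec:prior}
\subsubsection*{Secure Groupcast}
The model, the capacity formulas and the closed forms for $\beta^*(C)$ are due to Sun \cite{Sun}, whose proofs are the only earlier ones we know. The form of the code (\ref{eq:mds}) is also his, from the symmetric setting. Our change is to pool all keys of a class and to leave the lengths $r_\cQ$ free, so that one code serves three settings. The individual columns of our two-of-four code are of the same kind as his component codes. What is new there is the layout that selects them all at once. A general feasibility test for linear groupcast schemes appears in \cite{SunLinear}. Lemma \ref{lem} below is the standard secrecy argument of linear secret sharing \cite{KW}.

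\subsubsection*{Secret Key Agreement}
In key agreement, combinatorial keys are called hypergraphical sources. Chan, Mukherjee, Kashyap and Zhou \cite{CMKZ} bound the discussion rate for such sources using submodularity and Edmonds' greedy algorithm. Our chain rule argument is in the same spirit. Chan \cite{Chan} characterizes the optimal discussion rate against one wiretapper by a linear program. For a helper who knows all keys, his program has value $B_e(R)-R$. Our multicast bandwidth formula should therefore be seen as the groupcast counterpart of his theorem, although the proof here does not use it.

\subsubsection*{Broadcast Encryption and Edge Covers}
Broadcasting with keys shared by subsets goes back to Fiat and Naor \cite{FN}. Compressing partly exposed keys with resilient functions, as our matrices ${\bf G}_\cQ$ do, is an established technique for key distribution patterns; see \cite{SvT}. The two-of-four layout was suggested by Gupta's theorem that a bipartite multigraph has as many disjoint edge covers as its minimum degree \cite{Gupta}. Here the vertices are the four pairs $(q,e)$, and a key covers the pairs in which $q$ knows it and $e$ does not. We do not need that theorem, because the layout is explicit.

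\section{Proofs}
\subsection{Proof of Theorem \ref{thm:conv}: Converse}\label{sec:conv}
Fix $e$ and a scheme of length $L$. Let $T_\cQ$ denote the $L$ blocks of $t_\cQ$, and let $T$ denote all classes together. Order the classes arbitrarily, write $T_{<\cQ}$ for those before $\cQ$, and define $r_\cQ$ by
\begin{equation}
Lr_\cQ=I(T_\cQ;X,W\,|\,T_{<\cQ},Z_e).
\end{equation}
Then $0\leq r_\cQ\leq n_\cQ^e$. By the chain rule and the independence of $W$ from the keys,
\begin{equation}\label{c1}
L\sum_\cQ r_\cQ=I(T;X,W|Z_e)=I(T;X|W,Z_e)\leq H(X)\leq\beta L .
\end{equation}
The classes are independent given $Z_e$, so $Lr_\cQ=I(T_\cQ;X,W,T_{<\cQ}|Z_e)$. Thus deleting classes from $T_{<\cQ}$ cannot increase this quantity. Fix $q$, delete the classes unknown to $q$, and sum over $\cQ\ni q$. The chain rule now gives
\begin{equation}\label{c2}
L\sum_{\cQ\ni q}r_\cQ\geq I(Z_q;X,W|Z_e)\geq H(W|X,Z_e)-H(W|X,Z_e,Z_q)\geq RL-o(L),
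\end{equation}
where the last step uses (\ref{corr}) and (\ref{sec}). The vectors $(r_\cQ)$ lie in a fixed compact box, so they have a limit point as $L\to\infty$. By (\ref{c1}) and (\ref{c2}), this point is feasible for (\ref{lp}) and has cost at most $\beta$. \QED

\subsection{Preliminaries for Achievability}\label{sec:pre}
It suffices to construct one-block codes for integer $R$ and $r_\cQ$. Indeed, we may regard $d$ blocks as one block with key sizes $dL_\cU$, and replace $R$ and $r_\cQ$ by $\lceil dR\rceil$ and $\lceil dr_\cQ\rceil$. The constraints of (\ref{lp}) are preserved because the $n_\cQ^e$ are integers, and the extra bandwidth per original block is $O(1/d)$. We may also assume that the field is as large as needed, since $d$ blocks over $\mathbb{F}_p$ form one block over $\mathbb{F}_{p^d}$ with the same sizes $L_\cU$.

Security will be checked by showing that the hidden keys can imitate any message.

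\begin{lemma}\label{lem}
Let $X=f(W,S)$, where $f$ is linear and $S$ is the vector of all key symbols. Suppose that for every message value $w$ there is a key vector $\delta$, zero on all symbols known to $e$, with $f(0,\delta)=f(w,0)$. Then $I(W;X,z_e)=0$.
\end{lemma}
{\it Proof:} By linearity, $f(w,S)=f(0,S+\delta)$. The vector $S+\delta$ is uniform and gives $e$ the same key as $S$ does. So $(X,z_e)$ has the same distribution given $W=w$ as given $W=0$. \QED

\subsection{Proof of Theorem \ref{thm:dom}: Dominant Eavesdropper}\label{sec:dom}
Let $R\leq\min_{q,e}H(z_q|z_e)$ and let $(r_\cQ)$ be feasible for (\ref{lp}) with $e=e^*$. By Theorem \ref{thm:conv}, it is enough to achieve rate $R$ with bandwidth $\sum_\cQ r_\cQ$. By Section \ref{sec:pre}, we may take these numbers to be integers and the field to be large.

Choose a $(\sum_\cQ r_\cQ)\times R$ Vandermonde matrix ${\bf V}$ in which any $R$ rows are independent, and cut it into blocks ${\bf V}_\cQ$ of $r_\cQ$ rows. For each $\cQ$, choose a Vandermonde matrix ${\bf G}_\cQ$ with $r_\cQ$ rows and one column per symbol of $t_\cQ$, in which any $r_\cQ$ columns are independent. Broadcast
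\begin{equation}\label{eq:mds}
X_\cQ={\bf V}_\cQ W+{\bf G}_\cQ t_\cQ\qquad\text{for all }\cQ .
\end{equation}
Receiver $q$ knows $t_\cQ$ whenever $q\in\cQ$. It therefore obtains $\sum_{\cQ\ni q}r_\cQ\geq R$ entries of ${\bf V}W$ and decodes $W$.

Any eavesdropper $e$ lacks $n_\cQ^e\geq n_\cQ^{e^*}\geq r_\cQ$ symbols of $t_\cQ$. For every $w$, the equation ${\bf G}_\cQ\delta_\cQ={\bf V}_\cQ w$ thus has a solution supported on those symbols. The classes are disjoint, so these solutions combine into the vector $\delta$ required by Lemma \ref{lem}. \QED

\subsection{Proof of Corollary \ref{cor}: Unicast, Multicast and Symmetric Settings}\label{sec:cor}
A dominant eavesdropper exists in each setting. Unicast has only one class, and multicast has only one eavesdropper. In the symmetric setting, $n_\cQ^e$ does not depend on $e$. It remains to evaluate (\ref{lp}) at $R=C$. For this, note that
\begin{equation}\label{forced}
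H(z_q|z_{e^*})=C\quad\text{forces}\quad r_\cQ=n_\cQ^{e^*}\ \text{ for all }\cQ\ni q .
\end{equation}

{\it Unicast.} The only variable is $r_1$, and it equals $C$.

{\it Symmetric setting.} There are $\binom{K-2}{u-1}$ sets of size $u$ that contain $q$ and avoid $e$. So every $H(z_q|z_e)$ equals the value of $C$ in (\ref{eq:sym}). By (\ref{forced}), $\beta^*(C)=\sum_\cQ n_\cQ^K$, which is the total size of the keys whose sets avoid $K$ and meet $[1:N]$. There are $\binom{K-1}{u}-\binom{K-N-1}{u}$ such sets of size $u$.

{\it Multicast.} Here $n_\cQ^K=L_\cQ$. If all $H(z_q|z_K)$ are equal, then (\ref{forced}) gives $r_\cQ=L_\cQ$ for every $\cQ$. For $K=4$, (\ref{forced}) fixes the variables with $1\in\cQ$, whose sum is $C=L_1+L_{12}+L_{13}+L_{123}$. The two remaining covering constraints are
\[
r_2+r_{23}\geq a:=L_1+L_{13},\qquad r_3+r_{23}\geq b:=L_1+L_{12},
\]
where $b\leq a$. Since $r_{23}\leq L_{23}$, the total cost is at least $C+a+(b-L_{23})^+$, which is (\ref{eq:k4}). Equality holds for $r_{23}=\min(a,L_{23})$, $r_2=(a-L_{23})^+$ and $r_3=(b-L_{23})^+$. These values satisfy $r_2\leq L_2$ and $r_3\leq L_3$ because $H(z_2|z_4)\geq C$ and $H(z_3|z_4)\geq C$. \QED

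\subsection{Proof of Theorem \ref{thm:42}: The $N=2$, $K=4$ Case}\label{sec:42}
Let $R\leq\min_{q,e}H(z_q|z_e)$ and put $m=\min(R,L_{12}+L_{123},L_{12}+L_{124})$. For an eavesdropper $e$, let $h$ denote the other one. Then $n_{12}^e=L_{12}+L_{12h}$ and
\begin{equation}\label{eq:cover}
R\leq H(z_q|z_e)=(L_{12}+L_{12h})+(L_q+L_{qh}).
\end{equation}
Any feasible point of (\ref{lp}) has cost $r_1+r_2+r_{12}\geq\max(R,\,2R-n_{12}^e)$. Hence $\max_eB_e(R)\geq2R-m$. By Theorem \ref{thm:conv} and Section \ref{sec:pre}, it remains to achieve bandwidth $2R-m$ for integer $R$.

{\it The code.} Form a table with columns $1,\ldots,R$. Write each of the following keys in its own row, one symbol per column, and discard any symbols that do not fit.
\begin{itemize}
\item Write $s_{12}$ rightwards from column $1$. Then write both $s_{123}$ and $s_{124}$ rightwards from column $L_{12}+1$.
\item For $q=1,2$, write $s_q$ leftwards from column $R$. Then write both $s_{q3}$ and $s_{q4}$ leftwards from column $R-L_q$. These keys may use only columns $j>m$.
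\end{itemize}
For $q=1,2$ and $j\in[1:R]$, broadcast
\begin{equation}
X_{q,j}=W_j+(\text{sum of the symbols in column $j$ that Receiver $q$ knows}).
\end{equation}
Both qualified receivers decode by subtraction. For $j\leq m$ we have $X_{1,j}=X_{2,j}$, and this symbol is sent only once. The bandwidth is therefore $2R-m$.

{\it Security.} Fix $e$ and $w$. No key symbol occurs in two columns, so we can build the vector $\delta$ of Lemma \ref{lem} one column at a time.
\begin{itemize}
\item If $j\leq L_{12}+L_{12h}$, column $j$ contains a symbol of $s_{12}$ or $s_{12h}$. It is hidden from $e$ and occurs in both $X_{1,j}$ and $X_{2,j}$. Set it to $w_j$.
\item Otherwise $j>m$, and (\ref{eq:cover}) gives $R-j<L_q+L_{qh}$ for $q=1,2$. So for each $q$, column $j$ contains a symbol of $s_q$ or $s_{qh}$. It is hidden from $e$ and occurs only in $X_{q,j}$. Set these two symbols to $w_j$.
\end{itemize}
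Set all other symbols to zero. With key vector $\delta$ and message $0$, every $X_{q,j}$ equals $w_j$, just as with key vector $0$ and message $w$. Lemma \ref{lem} gives security, which proves (\ref{eq:42}) and the value of $C$.

Finally, the expression for $H(z_q|z_e)$ in (\ref{eq:cover}) shows that $C\geq L_{12}+\min(L_{123},L_{124})$. This gives the stated value of $\beta^*(C)$. \QED

\section{Conclusion}
With combinatorial keys, the unicast, multicast, symmetric and two-of-four settings have the same answer: $C=\min_{q,e}H(z_q|z_e)$ and $\beta^*(R)=\max_eB_e(R)$. In these settings, protecting the message from all eavesdroppers costs no more than protecting it from the worst one alone. The five-receiver example in \cite[Theorem 7]{Sun} shows that this fails for general combinatorial keys. It would be interesting to know exactly for which key patterns it holds.

\end{document}
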